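\documentclass[draftclsnofoot,onecolumn,12pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\up}[1]{\langle #1\rangle}
\newcommand{\ones}{\operatorname{ones}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}

\begin{document}
\title{Truthful Two-Resource Auctions for Federated Learning: Ratio $3/2$ in Near-Linear Time and an Equivalence with $k$-SUM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In wireless federated learning, a base station must pay mobile users for training and divide its sub-channels and antennas among them. Le \emph{et al.} modeled this task as an auction with several private bids per user and proposed a greedy mechanism whose stated approximation ratio always exceeds $2$. The best known truthful scheme reaches ratio $1+1/k$ in time $I^{2k+O(1)}$, where $I$ is the number of bids. In this paper, we give a deterministic, truthful and individually rational mechanism with ratio $1+1/k$ that computes the winners and all payments in time $\Ot(I^{\lfloor(2k+1)/3\rfloor})$. In particular, ratio $3/2$ is attained in near-linear time. This was not known even without incentives, and any smaller ratio would put 3SUM in near-linear time. We then give a universally truthful mechanism with ratio arbitrarily close to $1+1/k$ whose running time is that of $k$-SUM, and hence at most $\Ot(I^{\lceil k/2\rceil})$. By a known reduction, no algorithm with such a ratio is faster than $k$-SUM, whether it is truthful or not. All bounds omit factors polynomial in the bit length of one input number.
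\end{abstract}

\section{Introduction}\label{sec_intro}
In federated learning (FL) over a cellular network, mobile users train a shared model on their own data and upload only model updates to a base station (BS). Training drains their batteries, so they must be paid. Uploading occupies sub-channels and antennas, so only some of them can be admitted. Le \emph{et al.} \cite{le} cast this as an auction. Each user offers several alternative combinations of resources, local accuracy and cost, and the BS accepts at most one of them. Their main result is a greedy mechanism with the stated approximation ratio
\begin{equation}\label{eq_source}
1+\frac{\kappa\Upsilon}{\Upsilon-S}.
\end{equation}
Here $\Upsilon$ is a weighted sum of the two capacities, $S$ is the largest weighted size of a bid, and $\kappa\geq1$ is the largest ratio between the sizes of two bids of one user.

The greedy rule is fast, but \eqref{eq_source} is larger than $2$ and has no constant upper bound. Truthful mechanisms with ratios close to $1$ exist \cite{ktv}, but they are far slower than the best algorithms that ignore incentives \cite{bkw}. Those algorithms round the reported values, and a user with several bids can exploit the rounding. In addition, the usual payment rule solves one more optimization problem for every winner.

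In this paper, we show that truthfulness does not require this slowdown. Let $I$ be the number of bids and let $k$ be a fixed positive integer. Our contributions are the following.
\begin{itemize}
\item We design a deterministic truthful mechanism with ratio $1+1/k$ and running time $\Ot(I^{\lfloor(2k+1)/3\rfloor})$, payments included (Theorem~\ref{thm_det}). This divides the leading term of the best previous truthful exponent by three. For $k=2$, it gives ratio $3/2$ in time $\Ot(I)$. The key step is an edge-coloring argument that frees room in both resources while losing only a $1/(k+1)$ fraction of the welfare.
\item For $k\geq2$ and any $\alpha>1+1/k$, we design a universally truthful mechanism with ratio $\alpha$. It uses a constant number of random bits, $\Ot(I)$ time and $\Ot(1)$ calls to $k$-SUM (Theorem~\ref{thm_rand}).
\item We deduce that, for $1+1/k<\alpha<1+1/(k-1)$, universally truthful $\alpha$-approximation has exactly the same running-time exponent as $k$-SUM (Proposition~\ref{prop_equiv}). No hardness conjecture is needed for this statement.
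\end{itemize}

Section~\ref{sec_related} reviews earlier work, and Section~\ref{sec_model} fixes the model. Sections~\ref{sec_det} and~\ref{sec_rand} treat the deterministic and the randomized mechanism. Section~\ref{sec_examples} compares with the greedy rule on two examples, and Section~\ref{sec_conclusion} closes with what remains open.

\section{Related Works}\label{sec_related}
A mechanism is truthful if it optimizes exactly over a fixed range of allocations and uses Vickrey--Clarke--Groves (VCG) payments \cite{nr}. For one resource, the authors in \cite{dn} obtained a truthful approximation scheme in this way. They serve a few large bidders exactly and drop one bidder to make room for rounding the rest. The work in \cite{ktv} extended this to any fixed number of resources, and it is the closest truthful result to ours. For two resources and ratio $1+1/k$, it enumerates the bids of about $2k$ users and runs a dynamic program for each choice.

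Concerning randomized mechanisms for one resource, the work in \cite{dd} merged bidders along a binary tree and favored quantities divisible by high powers of two. The author in \cite{vocking} made the latter preference additive and achieved universal truthfulness. There, each bidder faces a scale computed from the other bids, and a consensus step with drop-outs, which builds on \cite{gh}, keeps the allocation feasible. Our rounding tree follows \cite{dd}. The fees and the consensus step of Section~\ref{sec_rand} are adapted from \cite{dd,vocking}.

Without incentives and with one bid per user, winner selection is the two-dimensional knapsack problem. The authors in \cite{bkw} recently improved the scheme of \cite{ckpp} by combining a near-linear rounding program with meet in the middle and range searching. They obtain ratio $3/2+\delta$ in near-linear time, while their bound for ratio $3/2$ is quadratic. They also reduce the problem to $k$-SUM, losing an additive constant in the exponent. The converse reduction is from \cite{ks}. Since $k$-SUM is now known to be solvable polynomially faster than by meet in the middle for odd $k\geq3$ \cite{av,cimy}, we state optimality as an equivalence. The known exponents for 3SUM are still above $1.9$ \cite{fast3sum}.

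Table~\ref{tab} lists the bounds. Our work differs from the above in three ways: (a) one group of users is dropped for both resources together, with no further loss from rounding; (b) users that need an exact amount of only one resource are separated from those that need both, which lowers the exponent; (c) all payments are obtained within the time of winner selection. On the other hand, our running times depend polynomially on the bit length of the numbers, whereas the algorithms of \cite{bkw} also accept real inputs.

\begin{table}[t]
\centering
\caption{Guarantees for the two-resource auction. $T_k$ is the time for $k$-SUM on lists of length $I$.}\label{tab}
\begin{tabular}{lllll}
\hline
Work & Bids per user & Truthfulness & Ratio & Time\\
\hline
\cite{le} & many & see Section~\ref{sec_examples} & stated as \eqref{eq_source} & polynomial\\
\cite{ktv} & many & deterministic & $1+1/k$ & $I^{2k+O(1)}$\\
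\cite{bkw} & one & none & $3/2+\delta$ & $\Ot(I)$\\
\cite{bkw} & one & none & $1+1/k$ & $\Ot(I^{\lfloor k/2\rfloor+1})$ or $I^{O(1)}T_k$\\
Theorem~\ref{thm_det} & many & deterministic & $3/2$ & $\Ot(I)$\\
Theorem~\ref{thm_det} & many & deterministic & $1+1/k$ & $\Ot(I^{\lfloor(2k+1)/3\rfloor})$\\
Theorem~\ref{thm_rand} & many & universal & $1+1/k+\delta$ & $\Ot(T_k)$\\
\hline
\end{tabular}
\end{table}

\section{System Model}\label{sec_model}
\subsection{Auction Model}
The set of users $\mathcal N=\{1,\dots,N\}$ is public. So is the vector $C=(C^1,C^2)=(B_{max},A_{max})$ of available sub-channels and antennas. Superscripts $1$ and $2$ index the two resources, and vectors are compared coordinatewise.

Bid $i\geq1$ of user $n$ consists of a nonzero demand $w_{ni}\in\mathbb Z_{\geq0}^2$, a local accuracy $\varepsilon_{ni}$ and a cost $v_{ni}$. The satisfaction $\chi_{ni}$ of the BS is a public function of the accuracy; in \cite{le} it is $\tau\varepsilon_{ni}$. The \emph{value} of the bid is $q_{ni}=\chi_{ni}-v_{ni}$, which we take to be an integer. Every user also has a \emph{null bid} $i=0$, with zero demand and zero value, which stands for losing. The energy and latency models from which users derive their costs play no role here.

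The whole list of true bids is private, so a user may alter, add or hide bids. A winner receives the resources of its accepted bid and a payment $g_n$. It must then carry out one of its true bids that fits in these resources and gives at least the promised satisfaction. Its utility is $g_n$ minus the cost of the cheapest such bid. A winner that cannot deliver is not paid and has utility at most zero. A loser has utility zero.

\subsection{Problem Formulation}
A \emph{selection} $x$ picks one bid $x_n$, possibly null, for each user. Its \emph{profile} $w(x)$ is the list of demands $w_n(x)=w_{nx_n}$, and its social welfare is $q(x)=\sum_n q_{nx_n}$. The winner selection problem, called \textbf{P6} in \cite{le}, is
\begin{equation}\label{eq_problem}
\max_x\ q(x)\qquad\text{s.t.}\quad\sum_{n}w_n(x)\leq C.
\end{equation}
Let $OP$ be its optimal value, and let $OP_{-n}$ be the optimal value subject to $x_n=0$. We seek the following properties.

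\textbf{Truthfulness:} Reporting the true list maximizes the utility of a user, whatever the others report. A randomized mechanism is \emph{universally truthful} if this holds for every outcome of its random bits.

\textbf{Individual Rationality:} A truthful user never has negative utility.

\textbf{Approximation Ratio $\alpha$:} The output is always feasible, and its expected welfare is at least $OP/\alpha$.

To measure running time, let $I\geq N$ count all bids, including null bids. Let $I$ and all input numbers have at most $L$ bits. The notation $\Ot(\cdot)$ hides a polynomial in $L$ that depends only on $k$ and the target ratio. For polynomially bounded inputs, this factor is polylogarithmic in $I$.

Both mechanisms obtain their incentive properties from the following form of the VCG argument.

\begin{defn}
(Penalty): A penalty is a function $P$ from profiles to $[0,\infty]$ that is nondecreasing in every coordinate, zero on the zero profile, and infinite on infeasible profiles. We write $\Phi(x)=q(x)-P(w(x))$ and
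\[
\Phi^*=\max_x\Phi(x),\qquad \Phi^*_{-n}=\max_{x:\,x_n=0}\Phi(x).
\]
\end{defn}

\begin{lemma}\label{lem_vcg}
Let $P$ be a penalty that does not depend on the report of user $n$. Suppose that $n$ is assigned its bid in some maximizer $x$ of $\Phi$ and, if it wins, is paid
\begin{equation}\label{eq_pay}
g_n=v_{nx_n}+\Phi^*-\Phi^*_{-n}.
\end{equation}
Then truthful reporting is optimal for $n$ and gives nonnegative utility. Moreover, $g_n\leq\chi_{nx_n}$.
\end{lemma}
\begin{IEEEproof}
Fix the other reports, which determine $\Phi^*_{-n}$. Let $\Phi$ refer to the true report of $n$. The truthful utility is at least $\Phi^*-\Phi^*_{-n}\geq0$; note that this difference is zero if $n$ loses.

Suppose that a false report leads to a selection $x'$ in which $n$ wins, promises satisfaction $\chi'$, and delivers through its true bid $i$. Let $x''$ be $x'$ with the bid of $n$ replaced by $i$. Then $\chi'\leq\chi_{ni}$ and $w(x'')\leq w(x')$. The utility of $n$ is therefore
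\[
\chi'-v_{ni}+\sum_{m\neq n}q_{mx'_m}-P(w(x'))-\Phi^*_{-n}
\leq\Phi(x'')-\Phi^*_{-n}\leq\Phi^*-\Phi^*_{-n}.
\]
Every other outcome of a false report gives utility at most zero. Finally, replacing $x_n$ by the null bid shows $\Phi^*_{-n}\geq\Phi^*-q_{nx_n}$, which gives $g_n\leq\chi_{nx_n}$.
\end{IEEEproof}

Deleting a non-null bid with $q_{ni}\leq0$ or $w_{ni}\not\leq C$ changes neither $\Phi^*$ nor any $\Phi^*_{-n}$. We assume that such bids have been deleted. By adding $O(k)$ dummy users with only a null bid, we also assume that $N\geq2k$ and that $k+1$ divides $N$.

\section{Deterministic Auction Mechanism}\label{sec_det}
\subsection{Approximation Algorithm Design}
In each resource, the mechanism counts the demands of $k$ users exactly and slightly overestimates all other demands. We first describe the overestimate, and then the way the exact users are chosen. Neither depends on the reports.

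Let $D=\lceil\log_2N\rceil$, let $M=4k(D+1)$, and define the grid
\[
\Gamma=\{m2^t:\ m\in\{0,\dots,M\},\ t\in\mathbb Z_{\geq0}\}.
\]
For an integer $a\geq0$, let $\up a$ be the least element of $\Gamma$ that is at least $a$. Vectors are rounded coordinatewise. If $a\leq M$, then $\up a=a$. If $M2^{t-1}<a\leq M2^t$, then rounding adds less than $2^t<2a/M$. Hence $\up a\leq(1+2/M)a$. The set $\mathcal S=\{\sigma\in\Gamma\times\Gamma:\sigma\leq C\}$ has $\Ot(1)$ elements.

Fix a full binary tree of depth $D$ whose leaves are the users. Given a set $U\subseteq\mathcal N$, called a \emph{pool}, and a profile $w$, label leaf $n$ by $\up{w_n}$ if $n\in U$ and by $0$ otherwise. Label an inner node by $\up{s'+s''}$, where $s'$ and $s''$ are the labels of its children. Let $\rho_U(w)$ be the label of the root. It is nondecreasing in $w$. Since $(1+2/M)^{D+1}\leq\exp(1/(2k))\leq1+1/k$, we have
\begin{equation}\label{eq_pool}
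\sum_{n\in U}w_n\ \leq\ \rho_U(w)\ \leq\ \Big(1+\frac1k\Big)\sum_{n\in U}w_n.
\end{equation}

The exact users are separated by color coding \cite{ayz}, in the following form.

\begin{lemma}\label{lem_color}
Fix positive integers $r$ and $R$. There is a family of $\Ot(1)$ colorings $h:\mathcal N\to\{0,\dots,r\}$, computable from $N$ in time $\Ot(N)$, with the following property. For any distinct users $u_1,\dots,u_r$ and any numbers $a_n\geq0$, some $h$ in the family satisfies $h(u_j)=j$ for all $j$ and
\[
\sum_{n\notin\{u_1,\dots,u_r\}:\ h(n)\neq0}a_n\ \leq\ \frac1R\sum_na_n.
\]
\end{lemma}
\begin{IEEEproof}
Take each of the first $r^2D+rDR$ primes $p$ and each $r$-tuple of distinct residues modulo $p$. Give color $j$ to the users in the $j$th residue class and color $0$ to all others. The difference of two distinct users has at most $D$ prime divisors. Thus, for at least $rDR$ of the primes, $u_1,\dots,u_r$ have distinct residues, and these residues define a coloring with $h(u_j)=j$. Any other user has a nonzero color in at most $rD$ of these colorings. Averaging over them gives the inequality.
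\end{IEEEproof}

A \emph{template} is a pair $(z,h)$, where $z\in\{0,\dots,k\}$ and $h$ belongs to the family of Lemma~\ref{lem_color} for $r=2k-z$. In this section we take $R=1$. We write $U_j=h^{-1}(j)$ and split the nonzero colors into
\[
X=\{1,\dots,k-z\},\qquad Z=\{k-z+1,\dots,k\},\qquad Y=\{k+1,\dots,r\}.
\]
Colors in $X\cup Z$ are \emph{exact} in resource $1$, and colors in $Z\cup Y$ are exact in resource $2$. For a demand $c$, let $\pi_j(c)$ be $(c^1,\up{c^2})$ if $j\in X$, let it be $c$ if $j\in Z$, and let it be $(\up{c^1},c^2)$ if $j\in Y$.

\begin{defn}
(Range): A profile $w$ belongs to $\mathcal R_k$ if, for some template and some \emph{leaders} $u_j\in U_j$, $j=1,\dots,r$,
\begin{equation}\label{eq_range}
\rho_{U_0}(w)+\sum_{j=1}^r\Big(\pi_j(w_{u_j})+\rho_{U_j\setminus\{u_j\}}(w)\Big)\leq C.
\end{equation}
\end{defn}

The left side of \eqref{eq_range} is nondecreasing in $w$, is at least $\sum_nw_n$, and vanishes at $w=0$. Hence the function that is $0$ on $\mathcal R_k$ and $\infty$ elsewhere is a penalty. Algorithm~\ref{alg_det} uses this penalty.

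\begin{algorithm}[t]
\caption{Deterministic Mechanism with Parameter $k$}\label{alg_det}
Build the program of Proposition~\ref{prop_program}, which represents all $x$ with $w(x)\in\mathcal R_k$\;
Evaluate it to obtain $\Phi^*$ and a maximizer $x$\;
Traverse it backwards (Lemma~\ref{lem_back}) to obtain $\Phi^*_{-n}$ for all $n$\;
Accept the bids in $x$ and pay the winners by \eqref{eq_pay}\;
\end{algorithm}

\subsection{Approximation Ratio Analysis}
Theorem~\ref{thm_slack} shows that dropping one cheap group pays for the rounding in both resources. Proposition~\ref{prop_ratio} then gives the ratio.

\begin{theorem}\label{thm_slack}
Let $x$ be a feasible selection. One can replace some of its bids by null bids to obtain a selection $x'$ with $q(x')\geq\frac k{k+1}q(x)$ and the following property. For each resource $d\in\{1,2\}$, there is a set $E^d$ of exactly $k$ users such that
\begin{equation}\label{eq_slack}
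\sum_{n\in E^d}w^d_n(x')+\Big(1+\frac1k\Big)\sum_{n\notin E^d}w^d_n(x')\leq C^d.
\end{equation}
\end{theorem}
\begin{IEEEproof}
For each $d$, sort all users by nonincreasing $w^d_n(x)$ and cut the order into consecutive blocks of $k+1$ users. Form a bipartite multigraph with the blocks of the first order on one side and those of the second order on the other. Each user is an edge joining its two blocks. This multigraph is $(k+1)$-regular, so by K\H{o}nig's edge-coloring theorem \cite{konig} it is a disjoint union of $k+1$ perfect matchings. The users are thus partitioned into $k+1$ groups, each containing exactly one user from every block of both orders.

Let $G$ be a group of least value in $x$, and obtain $x'$ by giving its members null bids. Then $q(x')\geq\frac k{k+1}q(x)$. Let $E^d$ be the first block of order $d$ without its member of $G$. In any later block, each of the $k$ users outside $G$ demands at most as much of resource $d$ as the member of $G$ in the preceding block. Summing over the blocks gives
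\[
\frac1k\sum_{n\notin E^d}w^d_n(x')\leq\sum_{n\in G}w^d_n(x).
\]
The left side of \eqref{eq_slack} is therefore at most $\sum_{n\notin G}w^d_n(x)+\sum_{n\in G}w^d_n(x)\leq C^d$.
\end{IEEEproof}

\begin{prop}\label{prop_ratio}
In Algorithm~\ref{alg_det}, $\Phi^*\geq\frac k{k+1}OP$, and $\Phi^*_{-n}\geq\frac k{k+1}OP_{-n}$ for every $n$.
\end{prop}
\begin{IEEEproof}
Apply Theorem~\ref{thm_slack} to an optimal selection and put $z=|E^1\cap E^2|$. List $E^1\cup E^2$ as $u_1,\dots,u_r$ so that $E^1=\{u_j:j\in X\cup Z\}$ and $E^2=\{u_j:j\in Z\cup Y\}$. Lemma~\ref{lem_color} gives a coloring with $h(u_j)=j$ for all $j$. Every user occurs in exactly one term of \eqref{eq_range}. In resource $d$, the users of $E^d$ are counted exactly, and by \eqref{eq_pool} the remaining demand is inflated by a factor of at most $1+1/k$. Thus \eqref{eq_slack} implies $w(x')\in\mathcal R_k$. The second claim follows by starting from an optimal selection subject to $x_n=0$.
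\end{IEEEproof}

\subsection{Payment}
Formula \eqref{eq_pay} involves up to $N$ optimization problems. To solve them together, we write winner selection as a \emph{program}, that is, an acyclic network of gates. Each gate has a \emph{scope} $U\subseteq\mathcal N$ and \emph{represents} a family of selections for the users in $U$. There are four kinds of gates.
\begin{itemize}
\item Each bid of user $n$ has one input gate, with scope $\{n\}$, which represents that bid.
\item The unit gate has empty scope and represents the empty selection.
\item A max gate has any number of children, all with its own scope. It represents the union of their families. With no children, it is called void.
\item A sum gate has two children with disjoint scopes. Its scope is their union, and it represents all combinations of one selection from each child.
\end{itemize}
The value of a gate is the largest welfare in its family, or $-\infty$ if the family is empty. The size of a program is the number of its gates and wires. The next lemma is the $(\max,+)$ analogue of reverse differentiation \cite{bs}.

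\begin{lemma}\label{lem_back}
Let the output gate of a program of size $T$ have scope $\mathcal N$. With $O(T)$ arithmetic operations, one can find a best selection that it represents and, for all $n$, the best welfare of a represented selection with $x_n=0$.
\end{lemma}
\begin{IEEEproof}
One pass from the inputs computes all values, and tracing the maxima back gives a best selection. A selection is represented exactly when it can be derived from the output by following one child at each max gate and both children at each sum gate. Since the scopes at a sum gate are disjoint, the gates of a derivation whose scope contains $n$ form a single path, which ends at an input of $n$. The parts hanging off this path can be optimized independently.

Give each wire from a max gate length zero. Give each wire from a sum gate to a child a length equal to the value of the other child. The best welfare with $x_n=0$ is then the length of a longest path from the output to the null bid of $n$. One pass from the output computes all these lengths.
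\end{IEEEproof}

\subsection{Complexity Analysis}
We need two building blocks. The first handles the pools for all choices of a leader at once.

\begin{lemma}\label{lem_pool}
Let $U\subseteq\mathcal N$. In time $\Ot(I)$, one can build gates $F(U',\sigma)$ for all $\sigma\in\mathcal S$ and all sets $U'$ equal to $U$ or to $U\setminus\{u\}$ with $u\in U$. The gate $F(U',\sigma)$ has scope $U'$ and represents the selections with $\rho_{U'}=\sigma$.
\end{lemma}
\begin{IEEEproof}
Labels do not decrease towards the root, so only labels in $\mathcal S$ matter. For a tree node $\nu$, let $\In_\nu(s)$ represent the selections of the users of $U$ below $\nu$ that give $\nu$ the label $s$. At a leaf $n\in U$, this is the maximum over the bids with $\up{w_{ni}}=s$. At any other leaf, it is the unit gate for $s=0$ and void otherwise. For a node $\nu$ with children $\nu'$ and $\nu''$,
\[
\In_\nu(s)=\max_{\up{s'+s''}=s}\big\{\In_{\nu'}(s')+\In_{\nu''}(s'')\big\}.
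\]
Next, let $\Out_\nu(s,\sigma)$ represent the selections of the users of $U$ not below $\nu$ that give the root the label $\sigma$ when the label of $\nu$ is set to $s$. At the root, this is the unit gate for $s=\sigma$ and void otherwise. For a node $\nu'$ with parent $\nu$ and sibling $\nu''$,
\[
\Out_{\nu'}(s',\sigma)=\max_{s'':\ \up{s'+s''}\in\mathcal S}\big\{\In_{\nu''}(s'')+\Out_\nu(\up{s'+s''},\sigma)\big\}.
\]
Take $F(U,\sigma)=\In_{\mathrm{root}}(\sigma)$ and $F(U\setminus\{u\},\sigma)=\Out_u(0,\sigma)$. The size is $O(I+N|\mathcal S|^3)=\Ot(I)$.
\end{IEEEproof}

The second block is meet in the middle with a range tree \cite{bentley}, as used in \cite{bkw}. An \emph{offer} is a gate together with a weight in $\mathbb Z^2_{\geq0}$. A \emph{list} is a set of offers with a common scope. A \emph{tuple} takes one offer from each of several lists and adds their gates and their weights. The tuple from no lists is the unit gate with weight zero.

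\begin{lemma}\label{lem_search}
Consider $m=O(1)$ lists of length $\Ot(I)$ with disjoint scopes, $Q$ query vectors, and an integer $0\leq m'\leq m$. In total time $\Ot(I^{m'}+QI^{m-m'})$, one can build for every query $c$ a gate that is the maximum over all tuples of weight at most $c$.
\end{lemma}
\begin{IEEEproof}
Form all tuples from the first $m'$ lists and sort them by the first coordinate of their weight. Sort each dyadic interval of this order by the second coordinate, and build a chain of max gates for its prefixes. The tuples with weight below any given vector form a union of $O(L)$ such prefixes, which binary search finds. For each query $c$ and each tuple from the remaining lists, of weight $y$ say, add that tuple to the maximum of the prefixes for $c-y$. Then take the maximum for each query.
\end{IEEEproof}

\begin{prop}\label{prop_program}
Let $e_k=\lfloor(2k+1)/3\rfloor$. A program that represents exactly the selections $x$ with $w(x)\in\mathcal R_k$ can be built in time $\Ot(I^{e_k})$.
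\end{prop}
\begin{IEEEproof}
The output is a maximum over the $\Ot(1)$ choices of a template and of $\sigma_0\in\mathcal S$. Fix such a choice, apply Lemma~\ref{lem_pool} to every $U_j$, and put $c=C-\sigma_0$. For $j\geq1$, form a list with scope $U_j$. For every $u\in U_j$, every bid $i\geq0$ of $u$ and every $\sigma\in\mathcal S$, it contains the sum of the input gate of that bid and $F(U_j\setminus\{u\},\sigma)$, with weight $\pi_j(w_{ui})+\sigma$. Each list has length $\Ot(I)$.

By \eqref{eq_range}, it suffices to add $F(U_0,\sigma_0)$ to the maximum over all tuples from these $r$ lists with weight at most $c$. Note that $3e_k\geq2k-1$. Also $e_k\geq\lceil k/2\rceil$, because $(2k+1)/3\geq(k+1)/2$. There are two cases.
\begin{itemize}
\item Case 1: $z>e_k$. Then $r=2k-z\leq2k-1-e_k\leq2e_k$. Lemma~\ref{lem_search} with $Q=1$ and $m'=\lfloor r/2\rfloor$ takes time $\Ot(I^{e_k})$.

\item Case 2: $z\leq e_k$. The second weight coordinate of a tuple from the lists in $X$ is a sum of $2(k-z)$ grid numbers, so it has $\Ot(1)$ possible values $\xi$. Likewise, the first coordinate of a tuple from the lists in $Y$ has $\Ot(1)$ possible values $\zeta$. For each pair $(\xi,\zeta)$ and each tuple from the lists in $Z$, of weight $y$ say, query
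\[
\text{the lists in $X$ with }(c^1-y^1-\zeta,\ \xi),\qquad
\text{the lists in $Y$ with }(\zeta,\ c^2-y^2-\xi).
\]
Add the two answers to the tuple from $Z$, and take the maximum over all choices. The two queries and $y$ sum to $c$, so every combination obtained has weight at most $c$. Conversely, every full tuple of weight at most $c$ is obtained for its own values of $\xi$ and $\zeta$.

Apply Lemma~\ref{lem_search} once to $X$ and once to $Y$, with $m=k-z$, $Q=\Ot(I^z)$ and $m'=\min\{k-z,\lfloor k/2\rfloor\}$. The exponent of $I$ is $\max\{m',k-m'\}=\max\{z,\lceil k/2\rceil\}\leq e_k$.
\end{itemize}
Both cases are within the claimed time.
\end{IEEEproof}

\subsection{Properties}
\begin{theorem}\label{thm_det}
For every fixed integer $k\geq1$, Algorithm~\ref{alg_det} is deterministic, truthful and individually rational, and it has approximation ratio $1+1/k$. It computes the winners and all payments in time $\Ot(I^{\lfloor(2k+1)/3\rfloor})$. In particular, it attains ratio $3/2$ in time $\Ot(I)$.
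\end{theorem}
\begin{IEEEproof}
The range $\mathcal R_k$ depends only on $N$, $C$ and $k$, so Lemma~\ref{lem_vcg} applies to every user. Proposition~\ref{prop_ratio} gives the ratio. Proposition~\ref{prop_program} and Lemma~\ref{lem_back} give the running time.
\end{IEEEproof}

\section{Randomized Auction Mechanism}\label{sec_rand}
In $k$-SUM, we are given $k$ lists of integers and a target, and we ask whether one entry from each list can sum to the target. A \emph{call} is an instance with lists of at most $I$ integers of $O(L)$ bits. Meet in the middle answers a call in time $\Ot(I^{\lceil k/2\rceil})$.

A template has up to $2k$ lists, which is too many for such a call. We now attach a small fee to the precision used by the colors in $X\cup Y$. The fee will leave at most $k$ long lists.

\subsection{Approximation Algorithm Design}
Fix $k\geq2$ and a power of two $R\geq16$. Templates now use this $R$ in Lemma~\ref{lem_color}. Let $L_0$ be the number of binary digits of $\max\{C^1,C^2\}$, and let $\ones(a)$ count the ones in the binary expansion of $a$.

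A \emph{plan} consists of a template, a vector $\sigma\in\mathcal S$, and budgets $c_1,\dots,c_r\in\mathbb Z^2_{\geq0}$ with $\pi_j(c_j)=c_j$ and $\sigma+\sum_jc_j\leq C$. It \emph{covers} a profile $w$ if $\rho_{U_0}(w)\leq\sigma$ and, for each $j\geq1$, at most one user of $U_j$ has nonzero demand and this demand is at most $c_j$. At scale $\Delta\geq0$, the \emph{fee} of the plan is
\[
\mu\Big(\sum_{j\in X}\ones(c_j^1)+\sum_{j\in Y}\ones(c_j^2)\Big),\qquad\text{where }\mu=\frac{\Delta}{2kL_0}.
\]
The fee is at most $\Delta$.

Let $P_\Delta(w)=0$ if $w$ is feasible and has at most one nonzero demand. Otherwise, let $P_\Delta(w)$ be $\Delta$ plus the least fee of a plan covering $w$, or $\infty$ if there is no such plan. A covered profile is feasible by \eqref{eq_pool}, and a plan that covers $w$ also covers every smaller profile. Thus $P_\Delta$ is a penalty. We denote its objective by $\Phi_\Delta$.

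The scale must be comparable to the welfare, but no user may influence its own scale. Algorithm~\ref{alg_rand} handles this by a consensus step in the manner of \cite{vocking}.

\begin{algorithm}[t]
\caption{Randomized Mechanism with Parameters $k$ and $R$}\label{alg_rand}
Run lines 1--3 of Algorithm~\ref{alg_det} with parameter $1$, and let $s_n$ be its value $\Phi^*_{-n}$\;
Put $\Lambda=2R$ and draw $\theta$ uniformly from $\{0,\dots,R-1\}$\;
\For{$n\in\mathcal N$}{
\eIf{$s_n=0$}{$\Delta_n=0$\;}{
$\ell_n=\lfloor\log_\Lambda s_n\rfloor$\;
\eIf{$\ell_n\equiv\theta\pmod R$}{exclude user $n$, who loses\;}{
let $\lambda_n\equiv\theta\pmod R$ with $\ell_n-R<\lambda_n<\ell_n$, and put $\Delta_n=2\Lambda^{\lambda_n}$\;}}}
For each distinct scale $\Delta$ among the $\Delta_n$, compute one maximizer $x^\Delta$ of $\Phi_\Delta$\;
Assign to each non-excluded user $n$ its bid in $x^{\Delta_n}$, and pay a winner by \eqref{eq_pay} with penalty $P_{\Delta_n}$\;
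\end{algorithm}

\subsection{Approximation Ratio Analysis}
Proposition~\ref{prop_ratio} gives $s_n\leq OP_{-n}\leq2s_n$. If $\Delta_n>0$, then $\Lambda^{\lambda_n+1}\leq s_n<\Lambda^{\lambda_n+R}$. Hence every non-excluded user satisfies
\begin{equation}\label{eq_scale}
R\Delta_n\ \leq\ s_n\ \leq\ OP_{-n}\ \leq\ \Lambda^R\Delta_n.
\end{equation}
Let $x$ be the maximizer found in line 1 and let $s=q(x)$. Then $s-q_{nx_n}\leq s_n\leq s$, so all users but at most one have $s_n\in[s/2,s]$. Consequently, the levels $\ell_n$ take at most three values. There are thus at most three positive scales, and the probability that some user is excluded is at most $3/R$.

\begin{lemma}\label{lem_consensus}
Let $u$ and $n$ be non-excluded users with $\Delta_u<\Delta_n$. Then $OP_{-u}<\Delta_n$, and $n$ loses in every maximizer of $\Phi_{\Delta_n}$.
\end{lemma}
\begin{IEEEproof}
If $s_u=0$, then $OP_{-u}=0<\Delta_n$. Otherwise $\ell_u<\lambda_u+R\leq\lambda_n$, so $OP_{-u}\leq2s_u<2\Lambda^{\lambda_n}=\Delta_n$.

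Let $\hat q$ be the largest value of a bid of $u$. By \eqref{eq_scale}, $\hat q\geq OP-OP_{-u}>(R-1)\Delta_n>\Delta_n$. Accepting only this bid gives objective $\hat q$. A selection whose only winner is $n$ has objective at most $OP_{-u}<\hat q$. A selection with two or more winners has objective at most $\hat q+OP_{-u}-\Delta_n<\hat q$. So $n$ wins in no maximizer.
\end{IEEEproof}

\begin{prop}\label{prop_rand_ratio}
The output of Algorithm~\ref{alg_rand} is always feasible, and its expected welfare is at least $\big(\frac k{k+1}-\frac6R\big)OP$.
\end{prop}
\begin{IEEEproof}
By Lemma~\ref{lem_consensus}, all winners have the same scale. Their bids therefore belong to one feasible selection. For the welfare, assume first that nobody is excluded.
\begin{itemize}
\item Case 1: all users have the same scale $\Delta$. The output is $x^\Delta$, and $\Delta\leq OP/R$ by \eqref{eq_scale}. Take $x'$ and $u_1,\dots,u_r$ as in the proof of Proposition~\ref{prop_ratio}, and apply Lemma~\ref{lem_color} with $a_n=q_{nx'_n}$. Give null bids to all users of nonzero color other than $u_1,\dots,u_r$. This loses at most $OP/R$. Let $w$ be the resulting profile. By \eqref{eq_pool} and \eqref{eq_slack}, the choice $\sigma=\rho_{U_0}(w)$ and $c_j=\pi_j(w_{u_j})$ is a plan, and it covers $w$. Thus $P_\Delta(w)\leq2\Delta$, and
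\[
q(x^\Delta)\geq\Phi_\Delta(x^\Delta)\geq\Big(\frac k{k+1}-\frac3R\Big)OP.
\]
\item Case 2: $\Delta_u<\Delta_n$ for some $u$ and $n$. Then $OP_{-u}<OP/R$ by Lemma~\ref{lem_consensus} and \eqref{eq_scale}. The best bid of $u$ alone carries no penalty, so $q(x^{\Delta_u})\geq OP-OP_{-u}$. Users other than $u$ contribute at most $OP_{-u}$ to this selection. The bid assigned to $u$ therefore has value at least $(1-2/R)OP$.
\end{itemize}
The welfare is never negative, and nobody is excluded with probability at least $1-3/R$. The expectation is thus at least $(1-\frac3R)(\frac k{k+1}-\frac3R)OP\geq(\frac k{k+1}-\frac6R)OP$.
\end{IEEEproof}

\subsection{Complexity Analysis}
The first lemma applies the known technique of replacing inequalities by equations \cite{vw}, which is also used in \cite{bkw}.

\begin{lemma}\label{lem_ksum}
Consider at most $k$ lists of $\Ot(I)$ entries, each entry having a weight in $\mathbb Z^2_{\geq0}$ and an integer value, all of $O(L)$ bits. A most valuable choice of one entry per list with total weight at most a given vector can be found with $\Ot(I)$ time and $\Ot(1)$ calls.
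\end{lemma}
\begin{IEEEproof}
Pad to $k$ lists with lists that hold one zero entry. Binary search on the value, followed by repeated halving of the lists, reduces the task to $\Ot(1)$ decision problems. Subtract all values from a common upper bound. Each decision problem then asks for a choice satisfying three inequalities of the form $\sum_{j=1}^ky_j\leq T$ with integers $y_j\geq0$. We may assume $T\geq0$.

Put $\phi_t=\lfloor T/2^t\rfloor-\sum_j\lfloor y_j/2^t\rfloor$. We claim that the inequality holds if and only if $0\leq\phi_0<k$, or $k\leq\phi_t<2k$ for some $t\geq0$. Indeed, $\phi_0\geq0$ is the inequality itself, and $\phi_t\geq k$ gives $\sum_jy_j<2^t(\sum_j\lfloor y_j/2^t\rfloor+k)\leq T$. Conversely, let $\phi_0\geq k$. Since $\phi_t=0$ once $t$ exceeds the bit length, there is a largest $t$ with $\phi_t\geq k$. For this $t$, we have $\phi_t\leq2\phi_{t+1}+1<2k$.

Each inequality is thus a disjunction of $O(L)$ equations, one for each $t$ and each allowed value of $\phi_t$. Three equations become one $k$-SUM instance when written as three digits in a sufficiently large base. Finally, cut each list into $\Ot(1)$ pieces of length at most $I$ and try all combinations of pieces.
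\end{IEEEproof}

\begin{prop}\label{prop_fee}
Fix a constant $K$, and let $\Delta>0$ be a rational number of $O(L)$ bits. Suppose that all bids, except possibly those of one given user $n_0$, have value at most $K\Delta$. For the penalty $P_\Delta$, a maximizer, the value $\Phi^*$ and all values $\Phi^*_{-n}$ can be computed with $\Ot(I)$ time and $\Ot(1)$ calls.
\end{prop}
\begin{IEEEproof}
Selections with at most one winner are handled by finding the two users with the most valuable bids. It remains to maximize $q(x)-\Delta-\text{fee}$ over all plans and all selections that they cover, and to keep the better result.

Enumerate the template and $\sigma$. We may require $\rho_{U_0}=\sigma$, since lowering $\sigma$ does not change the fee. The users of $U_0$ then contribute the value of $F(U_0,\sigma)$ from Lemma~\ref{lem_pool}. For $j\geq1$, let $f_j(c)$ be the largest value of a bid from $U_j$ with demand at most $c$, or zero if $U_j$ is empty. The remaining \emph{core problem} is to choose budgets with $\pi_j(c_j)=c_j$ and $\sum_jc_j\leq C-\sigma$ that maximize $\sum_jf_j(c_j)$ minus the fee. We list candidates for each color.

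For $j\in Z$ there is no fee. The candidates are the bids from $U_j$, with their demands and values, and a zero entry.

For $j\in X$, fix one of the $\Ot(1)$ grid values $\xi$ of the second coordinate, and write $f(a)=f_j(a,\xi)$. For $0<a\leq C^1$, let $2^t$ be the largest power of two dividing $a$. Call $a$ \emph{useful} if
\[
f(a)-f(a-2^t)>\mu.
\]
We have $\ones(a-2^t)=\ones(a)-1$. If $a$ is not useful, replacing it by $a-2^t$ thus keeps the budgets feasible and does not lower the objective. By repeating this step, we see that only $0$ and the useful numbers are needed. Each of them gives a candidate with weight $(a,\xi)$ and value $f(a)-\mu\ones(a)$.

If $a$ is useful, then some bid has its first demand coordinate in $(a-2^t,a]$, and $a$ is that coordinate rounded up to a multiple of $2^t$. So there are $\Ot(I)$ numbers to test, and sorting with prefix maxima tests them in time $\Ot(I)$. Suppose now that $n_0\notin U_j$. Then $f$ is nondecreasing with values in $[0,K\Delta]$. For fixed $t$, the intervals $(a-2^t,a]$ are disjoint, so at most $K\Delta/\mu=2kKL_0$ of them belong to useful numbers. There are at most $L_0$ values of $t$, and hence color $j$ has only $\Ot(1)$ candidates. Colors in $Y$ are symmetric.

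All lists therefore have length $\Ot(1)$, except those in $Z$ and at most one in $X\cup Y$. If $z=k$, then $X\cup Y$ is empty, and otherwise $z+1\leq k$. In both cases at most $k$ lists are long. Enumerate the short lists, multiply all values by the denominator of $\mu$, and apply Lemma~\ref{lem_ksum}. This solves the core problem.

Finally, impose $x_n=0$, for the same template and $\sigma$. If $n\in U_0$, replace $F(U_0,\sigma)$ by $F(U_0\setminus\{n\},\sigma)$; the core problem is unchanged. If $n\notin U_0$, the core solution that was found remains optimal unless it uses a bid of $n$. It uses bids of at most $2k$ users, and for each of them we solve the core problem again without that user's bids. Taking maxima over the templates and $\sigma$ gives all $\Phi^*_{-n}$ within the stated bounds.
\end{IEEEproof}

\subsection{Properties}
\begin{theorem}\label{thm_rand}
Fix an integer $k\geq2$ and $\alpha>1+1/k$. For a suitable constant $R$, Algorithm~\ref{alg_rand} is universally truthful and individually rational, and it has approximation ratio $\alpha$. It uses $\log_2R$ random bits. On every execution, it computes the winners and all payments with $\Ot(I)$ time and $\Ot(1)$ calls to $k$-SUM. In particular, it runs in time $\Ot(I^{\lceil k/2\rceil})$.
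\end{theorem}
\begin{IEEEproof}
Fix $\theta$. The number $s_n$ does not depend on the report of $n$. Neither, then, does the exclusion of $n$ or its scale $\Delta_n$. An excluded user has utility zero for every report, and Lemma~\ref{lem_vcg} applies to every other user. Proposition~\ref{prop_rand_ratio} gives feasibility, and it gives the ratio once $6/R\leq\frac k{k+1}-\frac1\alpha$.

Line 1 takes time $\Ot(I)$ by Theorem~\ref{thm_det}. For each of the at most three positive scales, choose a user $n_0$ with that scale. Every bid of another user has value at most $OP_{-n_0}$, so by \eqref{eq_scale} Proposition~\ref{prop_fee} applies with $K=\Lambda^R$. If $\Delta_n=0$, then no other user has a non-null bid. The best bid of $n$ is then a maximizer, and $\Phi^*_{-n}=0$.
\end{IEEEproof}

We note two consequences. First, 3SUM on $I$ polynomially bounded integers can be solved deterministically in time $O(I^{1.99923})$ \cite[Theorem 22]{av}. For $L=O(\log I)$, every ratio above $4/3$ is therefore attained by a universally truthful mechanism in time $\Ot(I^{1.99923})$.

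Second, in the setting of \cite{le}, all values are at most the public number $\tau$. The fixed scale $\Delta=\tau/R$ then needs no consensus step. By Lemma~\ref{lem_vcg} and Proposition~\ref{prop_fee}, it gives a deterministic truthful mechanism with the running time of Theorem~\ref{thm_rand}. Case 1 of Proposition~\ref{prop_rand_ratio} shows that its welfare is at least $(\frac k{k+1}-\frac1R)OP-2\tau/R$.

It remains to show that $k$-SUM cannot be avoided. The reduction below is that of \cite{ks} (see also \cite{bkw}), restated for auctions.

\begin{prop}\label{prop_equiv}
Fix $k\geq2$, $\gamma\geq1$ and $1+\frac1k<\alpha<1+\frac1{k-1}$. The following are equivalent.
\begin{enumerate}
\item $k$-SUM on lists of length $I$ has a deterministic algorithm with time $\Ot(I^\gamma)$.
\item There is a universally truthful, individually rational mechanism with ratio $\alpha$ that uses $O(1)$ random bits and time $\Ot(I^\gamma)$.
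\item Problem \eqref{eq_problem} has a deterministic $\alpha$-approximation algorithm with time $\Ot(I^\gamma)$.
\end{enumerate}
\end{prop}
\begin{IEEEproof}
Statement 1 implies statement 2 by Theorem~\ref{thm_rand}. Statement 2 implies statement 3 by trying all random strings and keeping the best output.

Assume statement 3 and take a $k$-SUM instance. After a shift, its entries lie in $\{0,\dots,H\}$, and we may assume that its target $T$ lies in $\{0,\dots,kH\}$. Create one user per list. Each entry $y$ becomes a bid of value $1$ with demand $(1+y,\,1+H-y)$. Put $C=(k+T,\,k+kH-T)$. A selection with $k$ winners is feasible exactly when its entries sum to $T$. Since $k/\alpha>k-1$, the algorithm returns $k$ winners exactly when the instance has a solution.
\end{IEEEproof}

The last step needs only $\alpha<1+\frac1{k-1}$. It also applies to algorithms with unrestricted randomness, which find an existing solution with probability at least $k/\alpha-(k-1)>0$. For $k=3$, it shows that the ratio $3/2$ of Theorem~\ref{thm_det} cannot be lowered in near-linear time unless 3SUM has a near-linear algorithm, possibly randomized.

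\section{Numerical Examples}\label{sec_examples}
We report no simulations. Instead, two instances that can be checked by hand show that the guarantees stated for the greedy rule of \cite{le} do not hold in general. We use unit resource weights, so the size of a bid is $w^1_{ni}+w^2_{ni}$. The rule keeps the most valuable bid of each user, scans these bids by decreasing value per size, and stops at the first one that does not fit.

For the ratio, let $m\geq2$ and $C=(m,m^2)$. One user demands $(m,1)$ with value $m+2$, and $m$ users each demand $(1,m)$ with value $m+1$. Here $\kappa=1$, $S=m+1$ and $\Upsilon=m(m+1)$, so \eqref{eq_source} equals $1+\frac m{m-1}\leq3$. The greedy rule accepts only the first user, while $OP=m(m+1)$. Its ratio is therefore unbounded. The analysis in \cite{le} takes the accepted bids to have total size at least $\Upsilon-S$, which can fail when only one resource runs out. For $m=10$, the greedy welfare is $12$ out of $110$, and Theorem~\ref{thm_det} with $k=2$ guarantees at least $74$.

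For truthfulness, let $C=(10,10)$. User 1 has a bid with demand $(10,10)$ and value $3$, and a bid with demand $(1,1)$ and value $2$. User 2 has one bid with demand $(10,10)$ and value $4$. User 1 loses when it reports both bids. If it hides the first, it wins, and the critical-value payment leaves it a utility of at least $2-\frac4{20}\cdot2=1.6$. Our mechanisms rule out such gains by Lemma~\ref{lem_vcg}.

\section{Conclusion}\label{sec_conclusion}
We studied the auction in which a BS buys training from mobile users under limits on sub-channels and antennas. A deterministic truthful mechanism attains ratio $1+1/k$ with exponent $\lfloor(2k+1)/3\rfloor$, and in particular ratio $3/2$ in near-linear time. With a constant number of random bits, every ratio strictly between $1+1/k$ and $1+1/(k-1)$ is attained truthfully with the exponent of $k$-SUM, which is optimal even without incentives.

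We have not determined whether deterministic truthful mechanisms can reach that exponent for all $k$ without an additive loss. The bounds are also asymptotic, and the hidden power of $L$ grows with $k$. For capacities as small as those simulated in \cite{le}, exact dynamic programming over the two capacities, with VCG payments, is the more practical choice.

\end{document}
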